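# The Delay-Optimal Packetization Interval Near Capacity: Rational Locking and a 4/3 Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter bundles Poisson symbols into a packet every $T$ time units, adds a header, and sends the packet over a first-come-first-served link with automatic repeat request (ARQ). This article asks which numbers $T$ can minimize the exact mean delay. For a noisy channel at load $1-\varepsilon$, with $\varepsilon$ small and the capacity of the policy attained at a positive interval, every local minimizer is shown to be a rational multiple of the bit time. The optimal interval has denominator $O(\varepsilon^{-4/3})$, and this order is attained for most loads. As the gap to capacity is halved, the optimum takes $\Theta(\varepsilon^{-5/3})$ distinct values. For most such loads the exact delay is not quasi-convex. For an error-free channel, rationality is proved at every stable load if empty packets are sent, and otherwise whenever the link is fast enough to give each symbol its own header.

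## I. Introduction

Long packets spread the header over many symbols, but they take longer to fill and are retransmitted more often. Razi, Afghah and Abedi [1] studied this trade-off for a timer that closes a packet every $T$ time units. They approximate the waiting time by Kingman's formula [2], argue that the resulting delay is convex in $T$, and set its derivative to zero. They also note that quasi-convexity would suffice. Later work optimizes packet sizes numerically in random access networks [3] and derives scaling laws for batch sizes in related queues [4].

Such a system has two clocks, the packet timer and the bit clock of the channel. A two-moment approximation cannot see whether they are commensurate. We ask whether the exact optimum synchronizes them and, if so, after how many packetization intervals they realign. Near capacity the answer is that it does, and that for most loads they realign after about $\varepsilon^{-4/3}$ intervals.

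Several earlier works concern arithmetic effects in queues. Shapiro and Wardi [5] showed that steady-state means can be nondifferentiable on a dense set of parameters. Begen and Queyranne [6] proved that finitely many jobs with integer durations admit an integer optimal appointment schedule. In open-loop routing, optimal patterns are Sturmian and can depend on the parameters through continued fractions [7], [8]. The idea that dense kinks pin an optimizer at rational values is familiar from the devil's staircase of Bak and Bruinsma [9].

Dense kinks alone do not exclude irrational optima, which do occur in [9]. The present problem differs in three ways: i) the timer sets both the spacing and the size of the packets, which gives the second derivative of the delay a *negative* continuous part; ii) this excludes every irrational local minimizer; and iii) it leaves a finite staircase whose size we determine. The exponent comes from balancing a concavity of order $q^{3/2}$, seen at denominator $q$, against a curvature of order $\varepsilon^{-2}$ in Kingman's formula. We know of no earlier result of this kind for the denominator of an optimal interval.

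Section II gives the model. Section III derives the exact delay terms. Section IV treats the optimal interval, and Section V concludes. Two supporting results are proved in the Appendix.

## II. System Model

We use the model of [1]. Symbols of $N\ge1$ bits arrive as a Poisson process of rate $\lambda$. The $K$ symbols of one interval form a packet with $H\ge1$ header bits. The channel has rate $R$, and each bit is in error independently with probability $\beta=1-\alpha$. A packet is repeated until it is received without error. An empty interval produces no packet in the efficient mode $\mathscr M1$, and a header-only packet in the slotted mode $\mathscr M2$.

We measure time in units of $\gcd(H,N)/R$ and treat each group of $\gcd(H,N)$ bits as one bit. Thus we may assume $R=1$ and $\gcd(H,N)=1$. Denominators refer to this time unit.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
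| $\mu=\lambda T$ | mean of $K$ |
| $s$ | service time generated by one interval ($0$ if there is no packet) |
| $m(\mu),\ v(\mu)$ | mean and variance of $s$; their primes denote $\partial_\mu$ |
| $S_n,\ \nu_n$ | sum of $n$ independent copies of $s$, and its mass function |
| $d=T-m(\lambda T)$ | spare capacity per interval |
| $\dot d=1-\lambda m'$ | derivative of $d$ in $T$ |
| $D$ | mean delay of a symbol; its primes denote $\partial_T$ at fixed $\lambda$ |

Positive constants $c,C$ may change from line to line. In the near-capacity analysis they, and the constants in $O(\cdot)$, depend only on $H,N,\beta$ and the mode.

## III. Exact Delay Terms

### A. Service time and stability

Put $a=\alpha^{-N}$. The conditional mean service time is $\bar s(k)=(H+Nk)\alpha^{-H-Nk}$, except that $\bar s(0)=0$ in $\mathscr M1$. All moments of $s$ are finite, and
$$m(\mu)=\alpha^{-H}e^{(a-1)\mu}\times\begin{cases}H(1-e^{-a\mu})+Na\mu&(\mathscr M1),\\ H+Na\mu&(\mathscr M2).\end{cases}\tag{1}$$
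The queue is stable when $d>0$, that is, when $\lambda b(\mu)<1$ for $b=m/\mu$.

Let $0<\beta<1$. Then $b''>0$. In $\mathscr M2$ this is immediate from (1). In $\mathscr M1$ it follows from
$$\alpha^Hb(\mu)=H\int_{-1}^{a-1}e^{\mu t}\,dt+Na\,e^{(a-1)\mu}.$$
In $\mathscr M2$, $b$ has a unique minimizer $\mu_c>0$. In $\mathscr M1$ this holds exactly when $b'(0)<0$, or
$$(H+2N)\,\alpha^{-N}<2(H+N).\tag{2}$$
Condition (2) says that two symbols are cheaper to send together than separately. We assume it for noisy channels in $\mathscr M1$.

The capacity of the policy is $\lambda_c=1/b(\mu_c)=1/m'(\mu_c)$. Define
$$T_c=\frac{\mu_c}{\lambda_c},\qquad \varepsilon=1-\frac{\lambda}{\lambda_c},\qquad \kappa=\frac{\mu m''}{m'}\Big|_{\mu_c},\qquad \Gamma=\frac{\mu v'}{v}\Big|_{\mu_c}-1-\kappa .$$

**Lemma III.1.** *We have $0<\kappa\le1$ and $\Gamma>0$.*

*Proof.* See Appendix.

### B. Expected delay and its derivatives

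A symbol waits $T/2$ on average for its packet to close. It shares that packet with a Poisson($\mu$) number of other symbols, independently of the backlog. Spitzer's formula for the mean maximum of a random walk [10] therefore gives
$$D=\frac T2+\mathbb E\,\bar s(K+1)+\sum_{n\ge1}\frac1n\,\mathbb E(S_n-nT)^+ .\tag{3}$$
In [1] the second term is averaged over packets rather than symbols. Theorem IV.1 uses only the smoothness of this term, so it holds under either convention.

Let $\eta(i)=\partial_\mu\mathbb P(s>i)$, and write $nT=j+\theta$ with $j\in\mathbb Z$ and $0\le\theta<1$. Define
$$P_n=\mathbb P(S_n>nT),\qquad U_n=(\eta*\nu_{n-1})(j),$$
$$V_n=(1-\theta)(\eta*\eta*\nu_{n-2})(j-1)+\theta\,(\eta*\eta*\nu_{n-2})(j),\qquad V_1=0,$$
$$Y_n=\int_{nT}^\infty(\eta*\nu_{n-1})(\lfloor x\rfloor)\,dx,\qquad Z_n=\int_{nT}^\infty((\partial_\mu\eta)*\nu_{n-1})(\lfloor x\rfloor)\,dx.$$

The $n$th term of the series in (3) has right $T$-derivative $\lambda Y_n-P_n$ and $\lambda$-derivative $TY_n$. Since $\partial_\mu\nu_1(i)=\eta(i-1)-\eta(i)$, between multiples of $1/n$ we have
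$$\partial_TY_n=\lambda\big(Z_n+(n-1)V_n\big)-nU_n,\qquad \partial_TP_n=\lambda nU_n.\tag{4}$$
At $T=j/n$, $Y_n$ is continuous and $P_n$ drops by $\nu_n(j)$.

The sequences $\nu_1,\eta,\partial_\mu\eta$ decay faster than any power. By Markov's inequality for high moments, $P_n,U_n,V_n,Y_n,Z_n$ and $\nu_n(j)$ are therefore $O(n^{-r})$ for every $r$, locally uniformly where $d>0$. We may thus differentiate termwise. As a measure,
$$D''=A(T)\,dT+\sum_{n\ge1}\sum_j\nu_n(j)\,\delta_{j/n},\tag{5}$$
where $\nu_n(j)$ is evaluated at $\mu=\lambda j/n$, and
$$A=\partial_T^2\,\mathbb E\bar s(K+1)+\sum_nA_n,\qquad A_n=\lambda^2\big(Z_n+(n-1)V_n\big)-2\lambda nU_n.$$

### C. Expansions near capacity

Let $\Phi_n$ be the standard normal tail probability at $d\sqrt{n/v}$, and put
$$\gamma_n=(2\pi nv)^{-1/2}e^{-nd^2/(2v)},\qquad \chi_n=nT-\lfloor nT\rfloor-\tfrac12,\qquad e_n=(1+nd^2)^{-2}.$$

**Proposition III.2.** *Let $0<\beta<1$. Uniformly for $\mu$ near $\mu_c$, $0<d\le1$ and $n\ge1$, there is $\hat\gamma_n=\gamma_n+O(e_n/n)$ such that*
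$$\begin{aligned}
\nu_n(nT)&=\gamma_n+O(e_n/n)\qquad\text{if }nT\in\mathbb Z,\\
P_n&=\Phi_n+O(e_n/\sqrt n),\qquad Z_n=m''\Phi_n+O(e_n/\sqrt n),\\
Y_n&=m'P_n+\gamma_n(v'/2-m'\chi_n)+O(e_n/n),\\
U_n&=m'\hat\gamma_n+(d\gamma_n/v)(v'/2+m'\chi_n)+O(e_nn^{-3/2}),\\
V_n&=m'^2\hat\gamma_n+(d\gamma_n/v)\,m'v'+O(e_nn^{-3/2}).
\end{aligned}$$

*Proof.* See Appendix.

Comparison with integrals gives
$$\sum\gamma_n=\frac1d+O(1),\qquad\sum\Phi_n=\frac v{2d^2}+O(1),\qquad\sum n\gamma_n=\frac v{d^3}+O(1/d).$$
Put $F=\lambda v'd-v\dot d$. For small $\varepsilon$, every stable $T$ is close to $T_c$ and has $d\le T\varepsilon$. Summing the expansions yields, on the whole stable interval,
$$D'_+=\frac{F}{2d^2}-\lambda m'\sum\gamma_n\chi_n+O\Big(\log\frac1d+\frac{|\dot d|}{d}\Big),\tag{6}$$
$$A=(\dot d^{\,2}-1)\frac v{d^3}+O(d^{-2}).\tag{7}$$

In particular, $D'_+=-v\dot d/(2d^2)+O(1/d)$. Moreover $\dot d=\varepsilon-\lambda(m'(\mu)-m'(\mu_c))$ and $m''(\mu_c)>0$. Hence there is $C_0$ such that $D$ strictly decreases for $T<T_c-C_0\varepsilon$ and strictly increases for $T>T_c+C_0\varepsilon$. A global minimizer therefore exists, and every local minimizer lies within $C_0\varepsilon$ of $T_c$.

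We now work in the window $I=\{T:|T-T_c|\le(C_0+1)\varepsilon\}$. Write $v_c=v(\mu_c)$. On $I$, Taylor expansion gives $d=T_c\varepsilon+O(\varepsilon^2)$, $\dot d=O(\varepsilon)$ and
$$F=v_c\big[\Gamma\varepsilon+\kappa(T/T_c-1)\big]+O(\varepsilon^2).\tag{8}$$
Also $\gamma_n=\gamma(n)+O(h(n))$, where the functions
$$\gamma(x)=\frac{e^{-t_0x}}{\sqrt{2\pi v_cx}},\qquad t_0=\frac{T_c^2\varepsilon^2}{2v_c},\qquad h(x)=\frac1{x(1+\varepsilon^2x)^2}$$
do not depend on $T$.

Finally, (4) and Proposition III.2 give, almost everywhere on $I$,
$$\partial_T\partial_\lambda D=\frac{m'v+\mu m''v+Tv'-2Tm'v\dot d/d}{2d^2}-\frac{Tm'd}{v}\sum n\gamma_n\chi_n+O(\varepsilon^{-1}).$$
Substitute $v\dot d/d=\lambda v'-F/d$ and $\lambda m'=1+O(\varepsilon)$. With constants $c_1,c_2>0$, this becomes
$$\partial_T\partial_\lambda D=-c_1\Gamma\varepsilon^{-2}-c_2\,\varepsilon\sum n\gamma(n)\chi_n+O(\varepsilon^{-1}+|F|\varepsilon^{-3}).\tag{9}$$

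## IV. Arithmetic of the Optimal Interval

An *optimal interval* is a global minimizer of $D$. Fractions are written in lowest terms.

**Theorem IV.1.** *Let $0<\beta<1$, and assume (2) in mode $\mathscr M1$. For all sufficiently small $\varepsilon>0$:*

*(a) Every local minimizer of $D$ is rational, and $D$ is convex on no subinterval of $I$.*

*(b) Every optimal interval $T^*=p/q$ satisfies*
$$q\le C\varepsilon^{-4/3},\qquad T^*=T_c(1-\Gamma\varepsilon/\kappa)+O(\varepsilon^{4/3}).$$

*Now let $\varepsilon$ range over $[\varepsilon_0,2\varepsilon_0]$, with $\varepsilon_0$ sufficiently small. Proportions refer to Lebesgue measure.*

*(c) For $0<\tau\le1$, the proportion of loads having an optimal interval with $q\le\tau\varepsilon_0^{-4/3}$ is at most $C\big(\tau+\varepsilon_0^{1/3}\log(1/\varepsilon_0)\big)$.*

*(d) The number of distinct optimal intervals lies between $c\,\varepsilon_0^{-5/3}$ and $C\varepsilon_0^{-5/3}$.*

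*(e) Outside a proportion $C\varepsilon_0^{1/3}\log(1/\varepsilon_0)$ of the loads, $D$ is not quasi-convex.*

### A. Delay between neighboring fractions

Fractions $x=p/q$ and $\tilde x=\tilde p/\tilde q$ are *neighbors* if $|p\tilde q-\tilde pq|=1$. Their *mediant* is $(p+\tilde p)/\hat q$, where $\hat q=q+\tilde q$. We use two test functions, both zero outside the open interval between $x$ and $\tilde x$:

- the tent $\Lambda$, which vanishes at both ends and equals $1$ at the mediant;
- the ramp $\Theta$, which is linear, with limits $1$ at $x$ and $0$ at $\tilde x$.

Each has area $w=1/(2q\tilde q)$. We write $D''(\Lambda)$ for $\int\Lambda\,dD''$.

**Lemma IV.2.** *Under the hypotheses of Theorem IV.1, neighbors $x,\tilde x\in I$ satisfy*
$$D''(\Lambda)\le w\big(C\varepsilon^{-2}-c\min(\hat q,\varepsilon^{-2})^{3/2}\big),\tag{10}$$
$$D''(\Theta)\le w\big(C\varepsilon^{-2}-c\,\tilde q/\varepsilon\big)\quad\text{if }\tilde q\le\varepsilon^{-2},\tag{11}$$
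$$D''(\Theta)+\tfrac12D''(\{x\})\le Cw\big(\varepsilon^{-2}+\tilde q^{3/2}\big).\tag{12}$$

*Proof.* For $f\ge0$ let $M_f=\sum_{n,j}f(n)\delta_{j/n}$ and $\|f\|=\int_0^\infty uf(u)\,du$. Then $\|h\|=\varepsilon^{-2}$, and $\|\gamma\|=v/d^3+O(\varepsilon^{-2})$ on $I$. By (5), (7) and Proposition III.2,
$$\big|D''-(M_\gamma-\|\gamma\|\,dT)\big|\le C\,(M_h+\varepsilon^{-2}dT)\quad\text{on }I.\tag{13}$$

The pairs $(n,j)$ with $j/n$ strictly between $x$ and $\tilde x$ are exactly $i(q,p)+k(\tilde q,\tilde p)$ with integers $i,k\ge1$. At such a point, $\Lambda=\hat q\min(i,k)/n$ and $\Theta=iq/n$.

First take $f(u)=ue^{-tu}$, for which $\|f\|=2t^{-3}$. Put $\psi(u)=(u/2)/\sinh(u/2)\le1$ and $B=t\tilde q$. Summing geometric series, and using
$$\sum_{i,k\ge1}\min(i,k)X^iY^k=\frac{XY}{(1-X)(1-Y)(1-XY)},$$
we obtain the identities
$$\begin{aligned}
M_f(\Lambda)&=w\|f\|\,\psi(tq)\psi(t\tilde q)\psi(t\hat q),\\
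M_f(\Theta)&=w\|f\|\,\psi(tq)^2\,B/(e^B-1),\\
M_f(\Theta)+\tfrac12M_f(\{x\})&=w\|f\|\,\psi(tq)^2\,(B/2)\coth(B/2).
\end{aligned}\tag{14}$$

Both $\gamma(u)/u$ and $h(u)/u$ are Laplace transforms of positive measures, so (14) can be integrated over $t$.

For $h$ this gives $M_h(\Lambda),M_h(\Theta)\le w\varepsilon^{-2}$. Directly,
$$M_h(\{x\})=\sum_ih(iq)\le Cq^{-1}\log(1/\varepsilon)\le Cw(\varepsilon^{-2}+\tilde q^{3/2}).$$
So the right side of (13) fits within all three bounds.

For $\gamma$, the Laplace measure has density proportional to $(t-t_0)_+^{1/2}$. After multiplication by $2t^{-3}$, this density is at most $Ct^{-5/2}$, and it is at least $ct^{-5/2}$ for $t\ge2t_0$. Therefore
$$w\|\gamma\|-M_\gamma(\Lambda)\ge cw\int_{\max(2t_0,1/\hat q)}^\infty t^{-5/2}\,dt,$$
which gives (10).

For (11), use $1-B/(e^B-1)\ge cB$ on $2t_0\le t\le3t_0$. The resulting deficit is at least $cw\tilde q\,t_0^{-1/2}$.

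For (12), use $(B/2)\coth(B/2)-1\le\min(B,B^2)$. The resulting excess is at most $Cw\int_0^\infty t^{-5/2}\min(B,B^2)\,dt\le Cw\tilde q^{3/2}$. ∎

### B. Proof of Theorem IV.1

**Step 1: rationality and the denominator bound.** The quantity $D''(\Lambda)$ is the chord slope of $D$ to the right of the mediant minus the chord slope to its left. Put $Q=\lceil C_1\varepsilon^{-4/3}\rceil$ with $C_1\ge1$ large. By (10), whenever $\hat q>Q$, the value of $D$ at the mediant lies strictly above the chord from $x$ to $\tilde x$.

Insert mediants repeatedly. The piecewise linear interpolants of $D$ increase at each stage and converge to $D$. Hence, for neighbors in $I$ with $\hat q>Q$,
$$D(T)>\min\{D(x),D(\tilde x)\}\quad\text{for all }T\text{ strictly between }x\text{ and }\tilde x.\tag{15}$$

An irrational point lies between arbitrarily close neighbors, so it is not a local minimizer. By (7), $A<0$ on $I$, which excludes convexity on any subinterval. This proves (a).

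Consecutive fractions with denominators at most $Q$ are neighbors, have $\hat q>Q$, and are at distance at most $1/Q<\varepsilon$. By (15), no optimal interval lies strictly between two of them. Thus $q\le Q$.

**Step 2: location.** The mean of $\chi_n$ over a $T$-interval of length $y$ is $O(\min(1,1/(ny)))$. The mean of $\sum\gamma(n)\chi_n$ is therefore $O(y^{-1/2})$.

Take $y=\varepsilon^{4/3}$. The mean of $D'$ is nonnegative on $[T^*,T^*+y]$ and nonpositive on $[T^*-y,T^*]$. On these intervals $F$ varies by $O(y)$. Hence (6) gives
$$F(T^*)=O(y+\varepsilon^2y^{-1/2})=O(\varepsilon^{4/3}).$$
Together with (8), this completes (b).

**Step 3: the loads at which one fraction is optimal.** Let $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$, and fix $Q$ at its value for $\varepsilon_0$. Suppose $x=p/q$ is optimal at two rates $\lambda_1<\lambda_2$ in this range. We claim that
$$\lambda_2-\lambda_1\le\frac C{qQ}.\tag{16}$$

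Since $q\le Q$, the fraction $x$ has neighbors $x_-<x<x_+$ with denominators in $(Q,2Q]$. Let $\sigma_\pm(\lambda)$ be the chord slopes of $D$ between $x$ and $x_\pm$. Adding (12) for the two neighbors bounds $\sigma_+-\sigma_-$. When $x$ is optimal we also have $\sigma_-\le0\le\sigma_+$, so
$$0\le\sigma_+\le\frac{C\varepsilon^{-2}}{qQ}.\tag{17}$$
It thus suffices to show that $d\sigma_+/d\lambda\le-c\,\varepsilon^{-2}$ on $[\lambda_1,\lambda_2]$.

This derivative is the mean of (9) over $[x,x_+]$. The main term of (8) is affine in $\varepsilon$. Step 2, applied at $\lambda_1$ and $\lambda_2$, therefore gives $F=O(\varepsilon^{4/3})$ on all of $[x,x_+]\times[\lambda_1,\lambda_2]$. We next show that the mean of $E=\sum n\gamma(n)\chi_n$ over $[x,x_+]$ is $O(\varepsilon^{-8/3})$.

- If $q\le\varepsilon^{-1/3}$, the mean of $\chi_n$ is $O(qQ/n)$. So the mean of $E$ is $O(qQ/\varepsilon)=O(\varepsilon^{-8/3})$.
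- If $q>\varepsilon^{-1/3}$, use $|T-p/q|\le q^{-2}$. Modulo one, any $q$ consecutive multiples of $T$ can be matched, within distance $1/q$, to $q$ equally spaced points. Their values $\chi_n$ thus sum to $O(1)$, and $\sum_{l\le n}\chi_l=O(n/q+q)$. Summation by parts gives $E=O(\varepsilon^{-3}/q+q/\varepsilon)=O(\varepsilon^{-8/3})$.

Hence $d\sigma_+/d\lambda=-c_1\Gamma\varepsilon^{-2}+O(\varepsilon^{-5/3})$. Since $\Gamma>0$ by Lemma III.1, (16) follows.

**Step 4: counting.** There are $O(q\varepsilon_0+1)$ fractions of denominator $q$ within $2C_0\varepsilon_0$ of $T_c$. By (16), the loads in (c) have measure at most
$$C\sum_{q\le\tau\varepsilon_0^{-4/3}}\frac{q\varepsilon_0+1}{qQ}\le C\big(\tau\varepsilon_0+\varepsilon_0^{4/3}\log(1/\varepsilon_0)\big).$$
This proves (c).

Distinct optimal intervals are at least $Q^{-2}$ apart, so there are $O(\varepsilon_0Q^2)=O(\varepsilon_0^{-5/3})$ of them. Conversely, fix $\tau$ so small that the proportion in (c) is at most $1/2$ for small $\varepsilon_0$. By (16), each fraction with $q>\tau\varepsilon_0^{-4/3}$ is optimal on a set of loads of measure $O(\varepsilon_0^{8/3})$. Covering the remaining loads requires at least $c\,\varepsilon_0^{-5/3}$ such fractions. This proves (d).

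**Step 5: failure of quasi-convexity.** Let $x=p/q$ be optimal, and let $\Theta$ be the ramp on $(x,x_+)$ with its peak at $x_+$. The left derivative at $x_+$ is $D'_-(x_+)=\sigma_++D''(\Theta)$. By (17), and by (11) with $\tilde q=q$,
$$D'_-(x_+)\le\frac{C\varepsilon^{-2}-c\,q/\varepsilon}{qQ}.$$
This is negative once $q>C_2/\varepsilon$, for a suitable constant $C_2$. Then some $T\in(x,x_+)$ has $D(T)>D(x_+)\ge D(x)$, so $D$ is not quasi-convex. Part (c) with $\tau=C_2\varepsilon_0^{1/3}$ gives (e). ∎

### C. Error-free channel

Without errors, rationality does not require heavy traffic.

**Theorem IV.3.** *Let $\beta=0$. In mode $\mathscr M1$ assume $(H+N)\lambda\le R$; in mode $\mathscr M2$ allow any stable load. Then every local minimizer $T>0$ of (3) is rational, and $D$ is convex on no interval.*

*Proof.* We first show that $A_n<0$ whenever $y=nT\notin\mathbb Z$.

Let $\xi$ be the Poisson set of symbols in $n$ intervals and $S(\xi)$ its total service time. The set function $S$ is nonnegative, increasing and submodular. Its increments $\ell_i=S(\xi)-S(\xi-i)$ are at most $L$, where $L=H+N$ in $\mathscr M1$ and $L=N$ in $\mathscr M2$. In both cases $\lambda L\le1$.

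Call $i\in\xi$ *pivotal* if $S(\xi-i)<y<S(\xi)$, and let $\pi(\xi)$ count the pivotal symbols. Put $G=(S-y)^+$ and
$$\Delta_{ij}=G(\xi)-G(\xi-i)-G(\xi-j)+G(\xi-i-j).$$
Differentiating the Poisson weights gives
$$nT^2A_n=\mu^2\partial_\mu^2\mathbb EG-2y\mu\,\partial_\mu\mathbb P(S>y)=\mathbb E\sum_{i\ne j}\Delta_{ij}-2y\,\mathbb E\pi .$$

Monotonicity gives $\Delta_{ij}\le\min(\ell_i,\ell_j)$. Submodularity gives $\Delta_{ij}\le0$ unless $S(\xi-i-j)<y<S(\xi)$. Hence
$$\Delta_{ij}\le\ell_j\,\mathbf 1\{i\text{ pivotal in }\xi\}+\ell_i\,\mathbf 1\{j\text{ pivotal in }\xi-i\}.$$
If $i$ is pivotal, then $\sum_{j\ne i}\ell_j\le S(\xi-i)<y$. Since $\mathbb E\pi>0$, the first terms contribute strictly less than $y\,\mathbb E\pi$. By the Mecke identity $\mathbb E\sum_i\pi(\xi-i)=n\mu\,\mathbb E\pi$, the second terms contribute at most $Ln\mu\,\mathbb E\pi\le y\,\mathbb E\pi$. Thus $A_n<0$.

The term $\mathbb E\bar s(K+1)$ is now affine in $T$, so $A\le A_1<0$ almost everywhere. This excludes convexity on any interval.

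Suppose an irrational $T$ is a local minimizer. The measure (5) has no atom there, so $D'(T)=0$. By continuity of $A_1$, we have $A\le-c$ almost everywhere near $T$. Enclose $T$ between close neighbors, and let $x$ be the farther one. Then $t=|x-T|\ge2/\hat q^{\,2}$. Every atom strictly between the neighbors has $n\ge\hat q$, so their total mass is $O(\hat q^{-3})$. Therefore
$$D(x)-D(T)\le-ct^2/2+O(t\,\hat q^{-3})<0$$
for large $\hat q$, a contradiction. ∎

## V. Concluding Remarks

Near capacity, the exact delay locks the packet timer to the bit clock. The optimal interval follows a smooth trend to within $O(\varepsilon^{4/3})$, but it takes only finitely many values on each range $[\varepsilon_0,2\varepsilon_0]$ of gaps to capacity. These results concern the fine structure of the optimum. They do not show that a smooth approximation incurs a large delay penalty, and they make no claim about the convexity of the approximate formula in [1].

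Rationality remains unproved for noisy channels at moderate load, for noisy channels in mode $\mathscr M1$ when (2) fails, and for error-free channels in mode $\mathscr M1$ with $(H+N)\lambda>R$.

## Appendix

**Proof of Lemma III.1.** At $\mu_c$ we have $m=\mu m'$ and $m''=\mu b''>0$. So $\kappa=mm''/m'^2>0$. By (1), $m$ is log-concave, which gives $\kappa\le1$.

Call $\mu f'/f$ the elasticity of $f$, always evaluated at $\mu_c$. We must show that $v$ has elasticity above $1+\kappa$. Write $v=v_1+v_2$, where
$$v_1=\operatorname{Var}\bar s(K),\qquad v_2=\mathbb E\big[\bar s(K)^2(1-\alpha^{H+NK})\big].$$

It suffices to treat $v_1$. Indeed, $m^2$ has elasticity $2\ge1+\kappa$, so $\mathbb E\bar s^2=v_1+m^2$ then has elasticity above $1+\kappa$. For $f\ge0$, the elasticity of $\mathbb Ef(K)$ is $\mathbb E[Kf]/\mathbb Ef-\mu$. This does not decrease when $f$ is multiplied by a positive increasing function. Hence $v_2$ also has elasticity above $1+\kappa$.

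*Mode $\mathscr M2$.* Parseval's identity for Charlier polynomials gives $v_1=\sum_{r\ge1}\mu^r(m^{(r)})^2/r!$. All derivatives of $m$ are positive. The first term has elasticity $1+2\kappa$, and the others have elasticity above $2$.

*Mode $\mathscr M1$.* Fix $b=b(\mu_c)$ and let $g(k)=\bar s(k)-bk$. At $\mu=\mu_c$,
$$\mathbb Eg=\mathbb E[Kg]=0,\qquad\mathbb E[K^2g]=\mu^2m''=\kappa\mu b.$$
Since $\mu v_1'=\mathbb E[(K-\mu)(\bar s-m)^2]$ and $\bar s-m=b(K-\mu)+g$, we get
$$\mu v_1'-(1+\kappa)v_1=\kappa\mu b^2-\mathbb E[(\mu+1+\kappa-K)g^2].\tag{18}$$

The function $\rho(x)=(H+Nx)\alpha^{-H-Nx}/x$ is strictly convex on $(0,\infty)$ and diverges at both ends. We have $b(\mu)=\mathbb E\rho(K+1)$, so $b'(\mu_c)=0$ gives $\mathbb E\rho(K+2)=b$. By Jensen's inequality, $\rho(\mu+2)<b$. Hence $\rho=b$ has two roots $k_1<\mu+2<k_2$, and $g(k)(k-k_1)(k-k_2)\ge0$ for all integers $k\ge0$.

Since $x\rho(x)$ is increasing and $g(0)=0$, we also have $|g(k)|\le b|k-k_1|$ for $k\le k_2$. Consequently
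$$(k_2-k)\,g(k)^2\le b\,g(k)(k-k_1)(k-k_2)$$
for all $k\ge0$, strictly for $k>k_2$. The right side has mean $\kappa\mu b^2$. As $\mu+1+\kappa<k_2$, the quantity (18) is positive. ∎

**Proof of Proposition III.2.** The law of $s$ has span one. Its support contains $0,H+N,H+2N$ in $\mathscr M1$, and $H,2H,H+N$ in $\mathscr M2$.

We use the nonuniform local Edgeworth expansion [11, Ch. VII], [12, §22]. For a span-one law with all moments finite and third cumulant $\kappa_3$, and for every $r$,
$$\nu_n(i)=\frac{\varphi(z)}{\sqrt{nv}}\Big(1+\frac{\kappa_3(z^3-3z)}{6v^{3/2}\sqrt n}\Big)+O\big(n^{-3/2}(1+|z|)^{-r}\big).\tag{19}$$
Here $z=(i-nm)/\sqrt{nv}$ and $\varphi$ is the standard normal density. The constant depends only on finitely many moments, a lower bound for $v$, and bounds below one for the modulus of the characteristic function on compact subsets of $(0,\pi]$. These are uniform for $\mu$ near $\mu_c$.

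The estimate for $\nu_n(nT)$ is immediate. The estimate for $P_n$ follows by summing (19) over $i>nT$. The remaining claims are trivial for $n\le2$, so let $n\ge3$.

Put $t=nT-2m$, and let $\hat\gamma_n$ be the linear interpolant of $\nu_{n-2}$ at $t$. Then $\hat\gamma_n=\gamma_n+O(e_n/n)$. Subtracting (19) at consecutive integers gives
$$\nu_{n-2}(i+1)-\nu_{n-2}(i)=-d\gamma_n/v+O\big(e_nn^{-3/2}(1+|i-t|)^5\big).$$
Summing these differences, for every integer $i$,
$$\nu_{n-2}(i)=\hat\gamma_n-(i-t)\,d\gamma_n/v+O\big(e_nn^{-3/2}(1+|i-t|)^6\big).\tag{20}$$

The kernel $\eta$ satisfies
$$\sum_i\eta(i)=m',\qquad\sum_ii\,\eta(i)=\frac{v'-m'}2+mm'.$$
Recall that $j-t=2m-\theta$. These identities give
$$\sum_i(\eta*\nu_1)(i)\,(2m-\theta-i)=-\frac{v'}2-m'\chi_n,\qquad\sum_i(\eta*\eta)(i)\,(2m-1-i)=-m'v'.$$
Convolving (20) with the rapidly decaying kernels $\eta*\nu_1$ and $\eta*\eta$ now gives the estimates for $U_n$ and $V_n$.

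For $Y_n$, let $\zeta(i)=\sum_{l>i}(\eta-m'\nu_1)(l)$. This sequence vanishes for $i<0$, decays rapidly, and has sum $(v'-m')/2$. We have the exact identity
$$Y_n=m'P_n+(1-\theta)U_n+(\zeta*\nu_{n-1})(j).$$
By (20) and $d\gamma_n=O(e_n/n)$, the last two terms equal
$$\gamma_n\big[(1-\theta)m'+(v'-m')/2\big]+O(e_n/n),$$
as required. The same argument with $\partial_\mu\eta$, whose sum is $m''$, gives $Z_n=m''P_n+O(e_n/\sqrt n)$. ∎
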